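\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\probn}{\mathbf{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\bfSigma}{\boldsymbol{\Sigma}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\sfT}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erank}{r}
\DeclareMathOperator{\Sym}{Sym}
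\DeclareMathOperator{\TM}{TM}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Robust estimation of simple random tensors:\\ a short proof by interpolation between good directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oliveira, Rico and Thompson proved dimension-free error bounds for a trimmed-mean estimator of moment tensors of any order, valid for heavy-tailed and adversarially contaminated data. We give a short elementary proof of their theorem, for the same estimator and the whole range of moment assumptions. Scalar estimates show that the sample behaves well in all directions outside a set of exponentially small Gaussian measure. Such a set is avoided by an arithmetic progression in any prescribed direction, and a finite-difference identity carries the estimates from the progression to that direction. The proof uses no PAC-Bayesian inequality, no smoothing residual and no concentration inequality for suprema. It also removes the extra logarithmic factor from the contamination term.
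\end{abstract}

\section{Introduction}

Moment tensors are the higher-order counterparts of the covariance matrix and the basic input of the method of moments. For a centered random vector $\bx\in\re^d$ and an integer $q\ge2$, the \emph{simple tensor} of order $q$ is the symmetric multilinear form $\bfT:=\esp[\bx^{\otimes q}]$, which is determined by the polynomial
\[
  \langle\bfT,\bu^{\otimes q}\rangle=\esp[\langle\bx,\bu\rangle^q],\qquad \bu\in\re^d.
\]
For $q=2$ this is the covariance $\bfSigma$. An error bound for an estimator of $\bfT$ is called \emph{dimension-free} when the role of $d$ is played by the effective rank $\erank(\bfSigma):=\tr(\bfSigma)/\|\bfSigma\|$.

Optimal bounds of this kind under heavy tails and contamination were obtained for $q=2$ by Abdalla and Zhivotovskiy \cite{AZ} and by Oliveira and Rico \cite{OR}. Oliveira, Rico and Thompson \cite{ORT} recently treated every order $q$. Their estimator fits a tensor to trimmed means computed in all directions. A single direction is easy to analyze, and nearly all of their proof is devoted to uniformity over the sphere. This suggests two questions:
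\begin{enumerate}
  \item Can the uniform bound be deduced directly from estimates for a single direction?
  \item Is the extra logarithmic factor in their contamination term a feature of the estimator, or only of its analysis?
\end{enumerate}
We show that such a deduction is possible, and that it eliminates the extra factor.

\subsection{Main result}

The setting is that of \cite{ORT}.

\begin{assumption}[Finite covariance]\label{a:cov}
The vectors $\bx_1,\ldots,\bx_n$ are independent copies of $\bx\in\re^d$, whose law $\probn$ has mean zero and covariance $\bfSigma\ne\mathbf 0$.
\end{assumption}

\begin{assumption}[Adversarial contamination]\label{a:cont}
The observations are random vectors $\tilde\bx_1,\ldots,\tilde\bx_n$ with $\tilde\bx_i\ne\bx_i$ for at most $\epsilon n$ indices $i$, where $\epsilon\in[0,1/2)$. They may depend on the clean sample in any way.
\end{assumption}

\begin{assumption}[Rank estimation]\label{a:rank}
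For some $C_{\probn}>0$ determined by $\probn$ and some universal $c_0\in(0,1)$, the following is true. Whenever $\delta\in(0,c_0)$, $n\ge C_{\probn}(\erank(\bfSigma)\vee\log(1/\delta))$ and $\epsilon\le1/C_{\probn}$, an estimator $\widehat{\erank}>0$, determined by $(n,\epsilon,\delta)$ and computed from the observations, lies in $[\erank(\bfSigma)/3,\,3\erank(\bfSigma)]$ with probability at least $1-\delta$.
\end{assumption}

The hypercontractive constants
\[
  \kappa_p:=\sup_{\|\bfSigma^{1/2}\bv\|_2=1}\big(\esp|\langle\bx,\bv\rangle|^p\big)^{1/p},\qquad p\ge2,
\]
are nondecreasing in $p$, with $\kappa_2=1$. Write $\mbS_2$ for the Euclidean unit sphere and $\Sym_q(\re^d)$ for the symmetric tensors of order $q$, with operator norm $\|\bfS\|=\sup_{\bu\in\mbS_2}|\langle\bfS,\bu^{\otimes q}\rangle|$.\footnote{By Banach's theorem \cite{Banach}, this equals the supremum of $|\bfS(\bu_1,\ldots,\bu_q)|$ over $\bu_1,\ldots,\bu_q\in\mbS_2$.}

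\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $K$ with the following property. Let $q\ge2$ be an integer, let Assumptions \ref{a:cov}--\ref{a:rank} hold, and let $p\ge q$ satisfy $\kappa_p<\infty$. Put $C:=C_{\probn}\vee40$ and $\bar p:=p\wedge2q$. If $\delta\in(0,c_0)$, $n\ge C(\erank(\bfSigma)\vee\log(4/\delta))$ and $\epsilon\le1/C$, then the estimator $\widehat\bfT_*$ in \eqref{eq:khat}, which depends only on $(n,\epsilon,\delta)$ and $\widehat{\erank}$, satisfies
\begin{equation}\label{eq:main}
  \|\widehat\bfT_*-\esp[\bx^{\otimes q}]\|
  \le K^q\|\bfSigma\|^{\frac q2}\left\{
  \kappa_{\bar p}^q\left(\frac{\erank(\bfSigma)\vee\log(4/\delta)}{n}\right)^{1-\frac q{\bar p}}
  +\kappa_p^q\,\epsilon^{1-\frac qp}\right\}
\end{equation}
with probability at least $1-\delta$.
\end{theorem}

This contains both parts of \cite[Theorem 4]{ORT}:\footnote{One event serves all admissible $p$. Indeed, $\widehat\bfT_*$ does not depend on $p$ and the right side of \eqref{eq:main} is deterministic, so continuity of probability allows us to take its infimum over $p$.}
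\begin{enumerate}
  \item For $q\le p<2q$ we have $\bar p=p$, and \eqref{eq:main} is their weak-moment bound.
  \item For $p\ge2q$ the first exponent is $1/2$, and \eqref{eq:main} is their bound without the factor $(p\wedge\log(q/\epsilon))^{q/2}\ge1$ in front of the contamination term. For subgaussian laws, where $\kappa_p=O(\sqrt p)$, the choice $p=2q\vee\log(1/\epsilon)$ makes this term of order $\epsilon\log^{q/2}(1/\epsilon)$, against $\epsilon\log^q(1/\epsilon)$ in \cite{ORT}.
\end{enumerate}

\paragraph{Our contributions.} The estimator, and the theorem up to the factor just mentioned, are due to \cite{ORT}. The contribution of this paper is the passage from most directions to all directions in Section \ref{s:interpolation}, which replaces their analysis of empirical processes.

\paragraph{The estimator.} For an integer $1\le k<n/2$ and $y\in\re^n$ with ordered entries $y_{(1)}\le\cdots\le y_{(n)}$, let
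\[
  \TM_k(y):=\frac1{n-2k}\sum_{i=k+1}^{n-k}y_{(i)},
  \qquad
  \sfT_k(\bu):=\TM_k\big(\langle\tilde\bx_1,\bu\rangle^q,\ldots,\langle\tilde\bx_n,\bu\rangle^q\big).
\]
These directional trimmed means are aggregated into\footnote{The objective is convex in $\bfS$, jointly continuous in $\bfS$ and the data, and at least $\|\bfS\|-\max_i\|\tilde\bx_i\|_2^q$. So minimizers exist, and we take the one of least Frobenius norm. This choice is measurable: it is the limit, as $\eta\downarrow0$, of the unique minimizer of the objective plus $\eta\|\bfS\|_F^2$, which is continuous in the data.}
\begin{equation}\label{eq:minimax}
  \widehat\bfT_k\in\argmin_{\bfS\in\Sym_q(\re^d)}\ \sup_{\bu\in\mbS_2}\big|\langle\bfS,\bu^{\otimes q}\rangle-\sfT_k(\bu)\big|.
\end{equation}
With $\widehat{\erank}$ the rank estimator for failure probability $\delta/4$, set
\begin{equation}\label{eq:khat}
  \widehat\bfT_*:=\widehat\bfT_{\widehat k},\qquad
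  \widehat k:=\big\lceil2\max\{3\widehat{\erank},\,\log(4/\delta),\,\epsilon n\}\big\rceil\wedge\Big\lfloor\frac{n-1}2\Big\rfloor.
\end{equation}
This is the estimator of \cite[(1.3)]{ORT} with its three tuning constants equal to $2$.

\paragraph{Overview of the proof.} Call $\bv\in\re^d$ \emph{good} if few of the numbers $\langle\bx_i,\bv\rangle^q$ are large and their truncated average is close to $\esp[\langle\bx,\bv\rangle^q]$. There are three steps.
\begin{enumerate}
  \item A fixed $\bv$ of moderate variance is good except with exponentially small probability. By Fubini's theorem and Markov's inequality, the bad vectors form a set of exponentially small Gaussian measure, with high probability.
  \item A bounded shift keeps this measure small. So for \emph{every} $\bu\in\mbS_2$, some progression $\btheta,\btheta+\bu/q,\ldots,\btheta+\bu$ consists of good vectors.
  \item The function $\langle\cdot,\bu\rangle^q$ is a fixed linear combination of the functions $\langle\cdot,\btheta+j\bu/q\rangle^q$. Truncating each of them gives a bounded sequence that has nearly the right average and agrees with $(\langle\tilde\bx_i,\bu\rangle^q)_{i\le n}$ at all but a few indices. This forces the trimmed mean to be accurate.
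\end{enumerate}

\begin{remark}[Scope]
The third step needs $q$ to be an integer, as it is for tensors. We do not reprove the inequalities for multi-vector processes in \cite{ORT}, since the theorem no longer requires them. The estimator remains computationally inefficient, and we have not optimized $K$.
\end{remark}

\subsection{Comparison with prior proofs}

The only earlier proof of the theorem that we know is the one in \cite{ORT}, which extends the method of \cite{OR}. It bounds the suprema of a counting process and of a truncated process. Each is compared with a version smoothed by a product Gaussian measure, the smoothed version is bounded in expectation by a PAC-Bayesian Bernstein inequality, and deviations are handled by Bousquet's inequality. Since smoothing does not commute with truncation, a residual must also be estimated, through $q$-dimensional Gaussian integrals and the Lambert $W$-function. The later work \cite{ORT2} on mean estimation also relies on counting and truncated processes and on Bousquet's inequality.

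Here the truncation is applied only at $q+1$ good vectors, and these are tied to $\bu$ by an exact identity, so there is no residual. This also explains the better rate. In \cite{ORT} the truncation level has to absorb the tails of a Gaussian perturbation, which produces the extra factor. We fix the Gaussian vector before taking any moment of $\bx$.

Several ingredients are borrowed. The analysis of trimming through counting and truncation comes from \cite{LM,OR}. Lemma \ref{lem:fixed} follows the scalar argument of \cite[Section 3.2]{OR}, Lemma \ref{lem:trim} is a variant of \cite[Claim 1]{OR} and \cite[Lemma 24]{ORT}, and the aggregation inequality \eqref{eq:aggregate} is that of \cite[Proposition 3.1]{OR}. All of them are proved below.

\subsection{Additional related work}

\paragraph{Robust estimation of moments.} Mendelson \cite{M} estimated moments of marginals uniformly by trimming, with rates that depend on $d$. Bartl and Mendelson \cite{BM} obtained dimension-free rates for more general functionals by generic chaining, given prior information on the $L^2$ metric of the distribution. Optimal bounds for the scalar trimmed mean are in \cite{OOR}.

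\paragraph{Gaussian change of measure.} Integrating a pointwise bound against a Gaussian measure, and then shifting that measure, is also the starting point of the PAC-Bayesian method \cite{CG,Z,AZ,OR}. We use the shift only to show that one progression exists. This is closer to the use of Gaussian measure in place of volume in Talagrand's proof of the dual Sudakov inequality \cite[Section 3.3]{LT}.

\paragraph{Self-correction of polynomials.} A polynomial of degree $q$ over a large enough finite field, if known at most points, can be recovered at any point by interpolating $q+1$ values along a random line. This is the random self-reduction of Beaver and Feigenbaum \cite{BF} and Lipton \cite{Lipton}; see \cite{RS} for the use of finite differences. Section \ref{s:interpolation} adapts that idea to Gaussian space.

\subsection{Organization}

Section \ref{s:prelim} fixes the parameters. Section \ref{s:most} shows that most vectors are good, and Section \ref{s:interpolation} draws the consequence for every direction. Theorem \ref{thm:main} is deduced in Section \ref{s:estimator}.

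\section{Preliminaries}\label{s:prelim}

\paragraph{Additional notation.} Until the end of Section \ref{s:interpolation} we work with the clean sample under Assumption \ref{a:cov}. We fix an integer $q\ge2$, an exponent $p\ge q$ with $\kappa_p<\infty$, and numbers $\delta\in(0,1)$ and $\epsilon\ge0$. Put
\[
  s:=\erank(\bfSigma)\vee\log(4/\delta),\qquad h:=s\vee\epsilon n,\qquad t:=s+\log(q+1).
\]
Then $1\le s\le h$ and $t\le s+q\le2qs$. Let $\Gamma$ be the Gaussian measure $\mathcal N(\mathbf 0,t^{-1}\bfI_d)$. With $M_b:=(5\kappa_b\|\bfSigma\|^{1/2})^q$ for $b\in[2,p]$, define the truncation level and the target accuracy by
\begin{equation}\label{eq:QDelta}
  Q:=e^{14q}M_p\Big(\frac nh\Big)^{\frac qp},\qquad
  \Delta:=\begin{cases}
    Qh/n, & \text{if } p\le2q,\\
    Qh/n+M_{2q}\sqrt{s/n}, & \text{if } p>2q.
  \end{cases}
\end{equation}
Finally, $[n]:=\{1,\ldots,n\}$, and $\psi_Q(y)$ is the point of $[-Q,Q]$ nearest to $y\in\re$.

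\paragraph{Bernstein's inequality.} We quote one concentration result \cite[Theorem 2.10]{BLM}. If $Z_1,\ldots,Z_n$ are i.i.d.\ real random variables with $|Z_1|\le Q$ and $\esp[Z_1^2]\le\sigma^2$, then for all $y>0$,
\begin{equation}\label{eq:bernstein}
  \prob\left(\Big|\frac1n\sum_{i=1}^nZ_i-\esp[Z_1]\Big|>\sigma\sqrt{\frac{2y}n}+\frac{Qy}n\right)\le2e^{-y}.
\end{equation}

\section{Counting \& truncation in most directions}\label{s:most}

A vector $\bv\in\re^d$, not necessarily of unit length, is \emph{good} if
\begin{align}
  \#\{i\in[n]:|\langle\bx_i,\bv\rangle|^q>Q\}&\le\frac h{q+1},\label{eq:count}\\
  \Big|\frac1n\sum_{i=1}^n\psi_Q(\langle\bx_i,\bv\rangle^q)-\esp[\langle\bx,\bv\rangle^q]\Big|&\le13q\Delta.\label{eq:trunc}
\end{align}
Let $\calB\subset\re^d$ be the random set of vectors that are not good. Both conditions are jointly Borel in $\bv$ and the sample. This section proves that $\calB$ is small.

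\begin{proposition}[Few bad vectors; proof below]\label{prop:most}
With probability at least $1-\delta/2$, we have $\Gamma(\calB)\le e^{-3t}$.
\end{proposition}

We first treat a single vector in the set $\calE:=\{\bv\in\re^d:\|\bfSigma^{1/2}\bv\|_2\le5\|\bfSigma\|^{1/2}\}$.

\begin{lemma}[One direction]\label{lem:fixed}
For each $\bv\in\calE$, we have $\prob(\bv\in\calB)\le3e^{-4t}$.
\end{lemma}

\begin{proof}
Let $Y:=\langle\bx,\bv\rangle^q$. Since $\bv\in\calE$, we have $\esp|Y|^{b/q}\le M_b^{b/q}$ for $b\in[2,p]$. In particular,
\begin{equation}\label{eq:moment}
  \esp|Y/Q|^{p/q}\le e^{-14p}\,\frac hn\le e^{-14q}\,\frac hn.
\end{equation}

\textbf{Counting.} Let $\ell$ be the smallest integer greater than $h/(q+1)$, so that $t\le h+q\le3q\ell$. If \eqref{eq:count} fails, then $|\langle\bx_i,\bv\rangle|^q>Q$ for some $\ell$ indices. By a union bound, Markov's inequality and \eqref{eq:moment}, this has probability at most
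\[
  \binom n\ell\Big(e^{-14q}\,\frac hn\Big)^\ell
  \le\Big(e^{-14q}\,\frac{eh}\ell\Big)^\ell
  \le e^{-12q\ell}\le e^{-4t},
\]
where we used $\binom n\ell\le(en/\ell)^\ell$ and $eh/\ell\le e(q+1)\le e^{2q}$.

\textbf{Truncation.} As $p\ge q$, we have $|Y-\psi_Q(Y)|\le Q|Y/Q|^{p/q}$. Hence \eqref{eq:moment} bounds the bias:
\[
  |\esp[Y]-\esp[\psi_Q(Y)]|\le Qh/n\le\Delta.
\]
Let $\sigma^2:=\esp[\psi_Q(Y)^2]$. If $p\le2q$, then $\psi_Q(Y)^2\le Q^2|Y/Q|^{p/q}$, so $\sigma^2\le Q^2h/n$. If $p>2q$, then $\sigma^2\le\esp[Y^2]\le M_{2q}^2$. In both cases $\sigma\sqrt{s/n}\le\Delta$. Apply \eqref{eq:bernstein} with $y=4t\le8qs$. Except with probability $2e^{-4t}$,
\[
  \Big|\frac1n\sum_{i=1}^n\psi_Q(\langle\bx_i,\bv\rangle^q)-\esp[\psi_Q(Y)]\Big|
  \le4\sigma\sqrt{\frac{qs}n}+\frac{8qQs}n\le12q\Delta.
\]
Adding the bias gives \eqref{eq:trunc}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:most}]
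The eigenvalues $\lambda_1,\ldots,\lambda_d$ of $\bfSigma/\|\bfSigma\|$ lie in $[0,1]$ and sum to $\erank(\bfSigma)\le t$. For independent standard normal variables $g_j$ we have $\esp[e^{\lambda_jg_j^2/4}]=(1-\lambda_j/2)^{-1/2}\le e^{\lambda_j/2}$. Therefore
\[
  \Gamma(\calE^c)=\prob\Big(\sum_{j=1}^d\lambda_jg_j^2>25t\Big)\le e^{t/2-25t/4}\le e^{-4t}.
\]
By Fubini's theorem and Lemma \ref{lem:fixed},
\[
  \esp[\Gamma(\calB)]=\int\prob(\bv\in\calB)\,\Gamma(d\bv)\le\Gamma(\calE^c)+3e^{-4t}\le4e^{-4t}.
\]
Markov's inequality now gives $\prob(\Gamma(\calB)>e^{-3t})\le4e^{-t}\le\delta/(q+1)\le\delta/2$.
\end{proof}

\section{Interpolation arguments}\label{s:interpolation}

In this section the sample is fixed. We show that when $\calB$ is small, the values $\langle\bx_i,\bu\rangle^q$ in any direction can be made bounded, with an accurate average, by changing a few of them.

\begin{proposition}[Every direction; proof below]\label{prop:all}
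Suppose that $\Gamma(\calB)\le e^{-3t}$. For every $\bu\in\mbS_2$ there is $z\in\re^n$ such that
\begin{itemize}
  \item[\rm(i)] $|z_i|\le(2e)^qQ$ for all $i\in[n]$;
  \item[\rm(ii)] $z_i=\langle\bx_i,\bu\rangle^q$ for all but at most $h$ indices $i$;
  \item[\rm(iii)] $\big|\frac1n\sum_{i=1}^nz_i-\esp[\langle\bx,\bu\rangle^q]\big|\le13q(2e)^q\Delta$.
\end{itemize}
\end{proposition}

The next lemma supplies the interpolation nodes.

\begin{lemma}[Progressions avoiding a small set]\label{lem:progression}
Let $\calA\subset\re^d$ be a Borel set with $\Gamma(\calA)\le e^{-3t}$. For every $\bu\in\mbS_2$ there is $\btheta\in\re^d$ such that $\btheta+j\bu/q\notin\calA$ for $j=0,1,\ldots,q$.
\end{lemma}

\begin{proof}
Let $\|\bw\|_2\le1$. If $\btheta$ has law $\Gamma$, then $\btheta+\bw$ has density $L(\bv)=\exp(t\langle\bw,\bv\rangle-t\|\bw\|_2^2/2)$ with respect to $\Gamma$, and $\int L^2\,d\Gamma=e^{t\|\bw\|_2^2}\le e^t$. By the Cauchy--Schwarz inequality,
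\[
  \Gamma\{\btheta:\btheta+\bw\in\calA\}=\int_{\calA}L\,d\Gamma\le\sqrt{e^t\,\Gamma(\calA)}\le e^{-t}<\frac1{q+1}.
\]
So the $q+1$ sets obtained by taking $\bw=j\bu/q$ do not cover $\re^d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
By Lemma \ref{lem:progression}, there is $\btheta$ such that the vectors $\bv_j:=\btheta+j\bu/q$, $0\le j\le q$, are all good. Define
\[
  a_j:=(-1)^{q-j}\binom qj\frac{q^q}{q!},\qquad\text{so that}\qquad\sum_{j=0}^q|a_j|=\frac{(2q)^q}{q!}\le(2e)^q.
\]
For any $\bw\in\re^d$, the polynomial $j\mapsto\langle\bw,\btheta+j\bu/q\rangle^q$ has degree at most $q$, and its coefficient of $j^q$ is $\langle\bw,\bu\rangle^q/q^q$. Its $q$th finite difference is $q!$ times this coefficient. That is,
\begin{equation}\label{eq:identity}
  \langle\bw,\bu\rangle^q=\sum_{j=0}^qa_j\langle\bw,\bv_j\rangle^q\qquad\text{for all }\bw\in\re^d.
\end{equation}
Now truncate term by term:
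\[
  z_i:=\sum_{j=0}^qa_j\,\psi_Q(\langle\bx_i,\bv_j\rangle^q).
\]
Property (i) is immediate. By \eqref{eq:identity}, $z_i=\langle\bx_i,\bu\rangle^q$ unless $|\langle\bx_i,\bv_j\rangle|^q>Q$ for some $j$. By \eqref{eq:count}, each of the $q+1$ values of $j$ accounts for at most $h/(q+1)$ such indices, which proves (ii). Finally, taking $\bw=\bx$ in \eqref{eq:identity} and integrating,
\[
  \frac1n\sum_{i=1}^nz_i-\esp[\langle\bx,\bu\rangle^q]
  =\sum_{j=0}^qa_j\Big(\frac1n\sum_{i=1}^n\psi_Q(\langle\bx_i,\bv_j\rangle^q)-\esp[\langle\bx,\bv_j\rangle^q]\Big),
\]
and (iii) follows from \eqref{eq:trunc}.
\end{proof}

\section{The robust estimator}\label{s:estimator}

A deterministic property of the trimmed mean links Proposition \ref{prop:all} to the estimator.

\begin{lemma}[Trimming a nearly bounded sequence]\label{lem:trim}
Let $1\le k<n/2$ be an integer. If $y\in\re^n$ and $z\in[-R,R]^n$ differ in at most $k$ coordinates, then
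\[
  \Big|\TM_k(y)-\frac1n\sum_{i=1}^nz_i\Big|\le\frac{6kR}n.
\]
\end{lemma}

\begin{proof}
Let $I$ be the set of $n-2k$ indices averaged by $\TM_k(y)$. At most $k$ entries of $y$ lie outside $[-R,R]$, so trimming removes all of them. Hence $|y_i|\le R$ for $i\in I$, and $|\TM_k(y)|\le R$. Write
\[
  n\TM_k(y)-\sum_{i=1}^nz_i=\sum_{i\in I}(y_i-z_i)+\sum_{i\notin I}\big(\TM_k(y)-z_i\big).
\]
The right side has at most $k+2k$ nonzero terms, each of absolute value at most $2R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

If $\epsilon n>s$, we use the preceding sections with the given $p$. Then $Qh/n=e^{14q}M_p\,\epsilon^{1-q/p}$. If $\epsilon n\le s$, we use them with $\bar p$ in place of $p$. Then $\Delta=e^{14q}M_{\bar p}(s/n)^{1-q/\bar p}$. In either case, by \eqref{eq:QDelta},
\begin{equation}\label{eq:rate}
  \Delta\le(5e^{14})^q\|\bfSigma\|^{\frac q2}\Big\{\kappa_{\bar p}^q\Big(\frac sn\Big)^{1-\frac q{\bar p}}+\kappa_p^q\,\epsilon^{1-\frac qp}\Big\}.
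\end{equation}

By Proposition \ref{prop:most} and Assumption \ref{a:rank} at level $\delta/4$, with probability at least $1-\delta$ we have both
\[
  \Gamma(\calB)\le e^{-3t}\qquad\text{and}\qquad\erank(\bfSigma)\le3\widehat{\erank}\le9\erank(\bfSigma).
\]
Fix an outcome in this event. The ceiling in \eqref{eq:khat} lies between $2h$ and $18h+1\le19h$. Since $h\le n/40$, it is smaller than $n/2$ and so equals $\widehat k$. Thus $2h\le\widehat k\le19h<n/2$.

Let $\bu\in\mbS_2$ and take $z$ from Proposition \ref{prop:all}. By (ii) and Assumption \ref{a:cont}, $z$ differs from $(\langle\tilde\bx_i,\bu\rangle^q)_{i\in[n]}$ in at most $h+\epsilon n\le\widehat k$ coordinates. Lemma \ref{lem:trim}, together with (i) and (iii), gives
\[
  \big|\sfT_{\widehat k}(\bu)-\langle\bfT,\bu^{\otimes q}\rangle\big|
  \le(2e)^q\Big(\frac{6\widehat kQ}n+13q\Delta\Big)\le(2e)^q(114+13q)\Delta.
\]
The tensor $\bfT$ is a competitor in \eqref{eq:minimax}, so the triangle inequality yields
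\begin{equation}\label{eq:aggregate}
  \|\widehat\bfT_*-\bfT\|\le2\sup_{\bu\in\mbS_2}\big|\sfT_{\widehat k}(\bu)-\langle\bfT,\bu^{\otimes q}\rangle\big|\le2(2e)^q(114+13q)\Delta.
\end{equation}
As $2(114+13q)\le20^q$ for $q\ge2$, inequalities \eqref{eq:rate} and \eqref{eq:aggregate} prove \eqref{eq:main} with $K=200e^{15}$. \qed

\end{document}
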